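# A Topological Obstruction to Profile QIF Estimation in Partially Linear Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many index directions solve the population equations of the profile quadratic inference function (QIF), and which of them the estimator selects. We assume that the index covariates have a smooth density on a ball, and that the covariates at each visit are either drawn afresh or repeated from another visit. Independent visits are a special case. For every smooth nonconstant link, every error covariance and every choice of basis matrices, there are at least as many solutions as index covariates. For an open dense set of densities and at least two basis matrices, we find the limiting distribution of the global minimizer of the spline QIF. Each false solution beats the true one with limiting probability exactly one half, so the true index is found with limiting probability at most one half. A linear link attains this bound, and other links make the probability arbitrarily small. With an irrelevant covariate, the SCAD penalty can reduce it to zero. Adding a suitable multiple of the residual sum of squares restores consistency at no first-order cost.

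KEY WORDS: Global identification, Lusternik–Schnirelmann theory, multiple roots, polynomial spline, profile principle, quadratic inference function, SCAD

Short Title: False roots of the profile QIF

## 1 Introduction

The quadratic inference function of Qu et al. (2000) combines several estimating equations for correlated data through the generalized method of moments (GMM; Hansen, 1982). It thereby supplies an objective function, which can be minimized, penalized and used to test fit. Bai et al. (2009) applied it to single-index models. For partially linear single-index models (PLSiM), Lai et al. (2013) and Li et al. (2015) estimated the link by local linear smoothing, while Ma et al. (2014) profiled it out with polynomial splines.

The usual consistency theorem for a QIF minimizer assumes that the population equations have a single solution (Pilla and Loader, 2005). For PLSiM, Theorem 1 of Ma et al. (2014) and Theorem 2 of Li et al. (2015) state consistency of the minimizer without this assumption. Other results, including those of Zhang et al. (2026), concern a suitably chosen root near the truth. Since the QIF has more equations than unknowns, one might expect additional solutions to be accidents. We therefore ask how many solutions there are, and which one the estimator chooses.

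We answer both questions for *refreshment designs*, in which the covariates at each visit are either new or copied from another visit. We assume a smooth nonconstant link and a smooth covariate density, with the $d_1$ index covariates supported on a ball. In these designs, every block of the QIF equations is a multiple of the gradient of one profile risk. The index ranges over a real projective space, on which every smooth function has at least $d_1$ critical points. Hence there are at least $d_1-1$ false roots, whatever the link and the basis matrices. For generic densities and at least two basis matrices, the local minima of the QIF at these roots have the same chi-squared limit as the minimum at the truth. The global minimizer then finds the truth with limiting probability at most $1/2$.

Multiple roots of estimating equations are a familiar hazard (Small et al., 2000). Newey and McFadden (1994) note that first-order conditions may fail to identify a parameter that the objective function identifies. Domínguez and Lobato (2004) give examples in which finitely many unconditional moments lose identification. Sentana (2024) develops GMM inference for models with finitely many solutions. Our comparison of chi-squared statistics across given roots is an elementary piece of GMM theory. To our knowledge, the new findings are that the profile QIF is *forced* into this situation, and the resulting limit theory for the spline estimator. The latter requires an expansion that holds uniformly over all directions, including those where the single-index model is wrong, with a diverging number of knots.

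Section 2 defines the estimator and gives the main results. Section 3 treats the penalized QIF, and Section 4 gives a consistent modification. Section 5 contains exact examples, and Section 6 discusses the scope of the results. Conditions and proofs are in the Appendix.

## 2 Models and Estimation Methods

### 2.1 Models

We observe $n$ independent and identically distributed subjects with $m$ visits each, and suppress the subject index. Let $W_j=(X_j,Z_j)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1\ge2$ and $d_2\ge0$, and let

$$Y_j=g(\beta^{0T}X_j)+\alpha^{0T}Z_j+e_j,\qquad j=1,\dots,m, \tag{2.1}$$

where $|\beta^0|=1$ and $\beta^0_1>0$. Write $Y=(Y_1,\dots,Y_m)^T$ and $e=(e_1,\dots,e_m)^T$. For a function $h$ of one visit, the bold symbol $\mathbf h$ denotes the vector, or matrix, with rows $h(W_j)^T$.

In a *refreshment design*, $W_j=V_{\sigma(j)}$. Here $V_1,\dots,V_m$ are independent copies of a vector $W=(X,Z)$. The random map $\sigma$ of $\{1,\dots,m\}$ into itself is independent of them, and is one-to-one with positive probability. Put $T_{jj'}=P\{\sigma(j)=\sigma(j')\}$. The matrix $T$ is positive definite, being the mean of a nonnegative definite matrix that equals $I$ with positive probability.

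Independent visits give $T=I$. Keeping the previous covariates with probability $\varrho<1$ gives $T_{jj'}=\varrho^{|j-j'|}$, and exchangeable correlation arises similarly. For every $m\times m$ matrix $\Lambda$ and all bounded scalar functions $a$ and $b$,

$$E(\mathbf a^T\Lambda\mathbf b)=\operatorname{tr}(\Lambda T)\,E\{a(W)b(W)\}\quad\text{if }Eb(W)=0. \tag{2.2}$$

For $\theta=(\beta,\alpha)$ with $|\beta|=1$, put $U=\beta^TX$ and

$$g_\theta(u)=E(Y_j-\alpha^TZ_j\mid\beta^TX_j=u),\qquad \mu_\theta(W)=g_\theta(U)+\alpha^TZ,$$

$$\delta_\theta=\mu_{\theta^0}-\mu_\theta,\qquad R(\theta)=E\delta_\theta^2,\qquad D_\theta=\partial\mu_\theta/\partial\theta .$$

Derivatives are taken in local coordinates, of which there are $q=d_1-1+d_2$. The function $\mu_\theta$ is unchanged when $\beta$ is replaced by $-\beta$. We therefore take $\Theta=\mathbb{RP}^{d_1-1}\times\mathcal A$. Here $\mathcal A$ is a closed ball whose interior contains $\alpha(\beta)=\arg\min_\alpha R(\beta,\alpha)$ for every $\beta$.

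### 2.2 Estimation method

Let $\mathbb P_n$ denote the average over subjects. The QIF of an estimating function $\phi$ is

$$\mathcal Q(\phi)=n(\mathbb P_n\phi)^T(\mathbb P_n\phi\phi^T)^{+}(\mathbb P_n\phi)=n\sup_a\{2\mathbb P_na^T\phi-\mathbb P_n(a^T\phi)^2\}. \tag{2.3}$$

It depends only on the linear span of the components of $\phi$. The generalized inverse allows for redundant components.

Let $\Lambda_r=A^{-1/2}M_rA^{-1/2}$, $r=1,\dots,k$, where the $M_r$ are the basis matrices and $A$ is a fixed diagonal variance matrix. Let $B$ be a basis of the splines of order $p$ on $[-1,1]$ with $N$ interior knots, and let $\mathbf B$ have rows $B(\beta^TX_j)^T$. The procedure of Ma et al. (2014) has two steps.

*Step 1.* Given $\theta$, let $\hat\gamma(\theta)$ minimize the QIF of $\{\mathbf B^T\Lambda_r(\mathbf B\gamma+\mathbf Z\alpha-Y)\}_{r=1}^k$ over $\gamma$. Put $\tilde\mu_\theta(W)=B(U)^T\hat\gamma(\theta)+\alpha^TZ$ and $\hat D_\theta=\partial\tilde\mu_\theta/\partial\theta$.

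*Step 2.* Put $\hat\omega_\theta=\{\hat{\mathbf D}_\theta^T\Lambda_r(\tilde{\boldsymbol\mu}_\theta-Y)\}_{r=1}^k$ and $Q_n^*(\theta)=\mathcal Q(\hat\omega_\theta)$. Let $\hat\theta$ minimize $Q_n^*$ over $\Theta$.

Throughout, a minimizer may miss the infimum of the outer criterion by $o_p(1)$. The customary restriction $\beta_1>0$ removes a nowhere dense set and changes none of the conclusions about minimizers.

The population version of $\hat\omega_\theta$ is

$$\omega_\theta=\{\mathbf D_\theta^T\Lambda_r(\boldsymbol\mu_\theta-Y)\}_{r=1}^k,\qquad \Xi_\theta=E\omega_\theta\omega_\theta^T.$$

We call $\theta$ a *root* if $E\omega_\theta=0$, and a *false root* if in addition $\theta\ne\theta^0$. A root is

- *nondegenerate* if $\nabla^2R(\theta)$ is nonsingular;
- *flat* if $g_\theta$ is constant;
- *regular* if $ED_\theta D_\theta^T$ is nonsingular.

By Lemma A.2, a root is regular if it is nondegenerate or if it is not flat. The true root is nondegenerate and not flat.

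### 2.3 The roots and the limiting distribution

**Theorem 1.** *Assume Conditions (C1)–(C4) of Appendix A.1.*

(i) *We have $E\omega_\theta=\frac12\,\mathbf t\otimes\nabla R(\theta)$, where $\mathbf t=\{\operatorname{tr}(\Lambda_rT)\}_{r=1}^k\neq0$. The roots thus depend neither on the basis matrices, nor on $T$, nor on the error covariance. There are at least $d_1$ roots, and distinct roots have distinct directions.*

(ii) *Fix $g$, $\theta^0$, and the quantities $\nu$ and $\Pi$ in (C2). The density factors $f$ for which all roots are nondegenerate and none is flat form an open dense set in the $C^\infty$ topology.*

**Theorem 2.** *Assume (C1)–(C5) and $k\ge2$.*

(i) *At every regular root $\theta$, true or false, $Q_n^*(\theta)\to\chi^2_{kq}$ in distribution. If some false root is regular, then $\hat\theta$ is inconsistent.*

(ii) *Suppose that all roots are nondegenerate. Denote them by $\theta^0,\dots,\theta^L$, where $L\ge d_1-1$, and let $\mathcal N_0,\dots,\mathcal N_L$ be small disjoint neighborhoods of them. Then $\hat\theta$ lies within $O_p(n^{-1/2})$ of the set of roots, and*

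$$\Big(\inf_{\mathcal N_l}Q_n^*\Big)_{l=0}^L\to(J_l)_{l=0}^L\quad\text{in distribution}.$$

*Here $J_l=|G_l|^2\sim\chi^2_{(k-1)q}$, for the jointly Gaussian vectors $G_l$ defined in Appendix A.4.*

(iii) *In the setting of (ii), let $\theta^l$ be any root that is not flat, for instance $\theta^0$. Then $P(J_l<J_{l'})=P(J_l>J_{l'})=1/2$ for every $l'\ne l$, and*

$$P(\hat\theta\in\mathcal N_l)\to\pi_l=P\Big(J_l<\min_{l'\ne l}J_{l'}\Big)\in\big(0,\tfrac12\big].$$

For the generic densities of Theorem 1(ii), $\hat\theta$ therefore converges in distribution to the law with mass $\pi_l$ at $\theta^l$. The bound $\pi_0\le1/2$ holds however small the errors are. Moreover, the goodness-of-fit test at a false local minimum rejects with limiting probability equal to its nominal level.

**Remark 1.** Inconsistency does not require a generic density. Suppose that $Z$ is absent or independent of $X$, so that $\alpha(\beta)=\alpha^0$. Since $U=\pm1$ forces $X=\pm\beta$, every root satisfies

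$$g_\theta(\pm1)=g(\pm\beta^T\beta^0),\qquad Eg_\theta(U)=Eg(\beta^{0T}X). \tag{2.4}$$

If $g$ is strictly monotone and $g(0)\ne Eg(\beta^{0T}X)$, then no root is flat. Theorem 2(i) then applies to every density allowed by (C2).

**Remark 2.** Lai et al. (2013) use the centered instruments $D_\theta-E(D_\theta\mid U)$. By (2.2), these give the same population equations, and so the same roots.

**Remark 3.** When $k=1$, the obstruction appears in finite samples and under any serial dependence. Step 1 is then weighted least squares, and $2\mathbb P_n\hat\omega_\theta$ is the gradient of the profiled weighted mean square. Suppose that $p\geq4$, that $\alpha$ is unrestricted, and that the pooled matrix $(\mathbf B,\mathbf Z)$ has full column rank for every $\beta$. The proof of Theorem 1(i) then shows that $Q_n^*$ has at least $d_1$ exact zeros.

## 3 Penalized QIF for PLSiM

Let $p_\lambda$ be the SCAD penalty of Fan and Li (2001). It equals $\lambda t$ for $0\le t\le\lambda$ and $(a+1)\lambda^2/2$ for $t\ge a\lambda$, where $a>2$ is fixed. Consider

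$$\mathcal L(\theta)=\tfrac12Q_n^*(\theta)+n\sum_{l=2}^{d_1}p_\lambda(|\beta_l|)+n\sum_{l=1}^{d_2}p_\lambda(|\alpha_l|),$$

with $\lambda\to0$ and $n\lambda^2\to\infty$, the regime used by Ma et al. (2014). Let $\|\theta\|_0$ be the number of nonzero penalized coordinates. Because $Q_n^*$ is bounded in probability at every regular root, the penalty decides among these roots.

**Theorem 3.** *Assume (C1)–(C5).*

(i) *Suppose that some regular root $\theta^*$ has $\|\theta^*\|_0<\|\theta^0\|_0$. Then there is a neighborhood of $\theta^0$ that, with probability tending to one, contains no global minimizer of $\mathcal L$.*

(ii) *Such a root exists under the following conditions: $Z$ is absent or independent of $X$; $g(0)\ne Eg(\beta^{0T}X)$; $\beta^0$ has at least three nonzero entries; and for some $l$, $\beta_l^0=0$ and the law of $X$ is invariant under a sign change of its $l$th coordinate. One may take $\alpha^*=\alpha^0$ and $\beta^*$ equal to the $l$th unit vector.*

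Thus the penalized criterion prefers an index made of one irrelevant covariate to the true index. Oracle theorems for a suitably chosen local minimizer are not affected.

## 4 A Consistent Estimation Procedure

The QIF uses only the gradient of $R$, and so cannot tell the minimum of $R$ from its other critical points. The value of $R$ supplies the missing information. Put $\hat R_n(\theta)=m^{-1}\mathbb P_n|Y-\tilde{\boldsymbol\mu}_\theta|^2$ and $\Gamma_0=\frac12\mathbf t\otimes\nabla^2R(\theta^0)$.

**Theorem 4.** *Assume (C1)–(C5), and let $\kappa_n\to\infty$ with $\kappa_n=o(n)$.*

(i) *Every global minimizer $\check\theta$ of $Q_n^*+\kappa_n\hat R_n$ satisfies*

$$\sqrt n(\check\theta-\theta^0)\to N\{0,(\Gamma_0^T\Xi_{\theta^0}^{-1}\Gamma_0)^{-1}\},\qquad Q_n^*(\check\theta)\to\chi^2_{(k-1)q}.$$

(ii) *Suppose also that $\kappa_n/(n\lambda^2)\to\infty$. Then every global minimizer of $\mathcal L+\kappa_n\hat R_n$ is within $o_p(n^{-1/2})$ of the oracle estimator. The latter minimizes $Q_n^*$ near $\theta^0$ with the null coefficients fixed at zero.*

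No genericity is needed here. The limit in (i) is that of the local minimizer of $Q_n^*$ near $\theta^0$. One may take $\kappa_n=n/\log n$ in (i) and $\kappa_n=n\lambda$ in (ii).

## 5 Examples

Let $X$ consist of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Then (C2) holds with $d_1=2$ and $\nu=0$, and $\beta^TX$ is uniform on $[-1,1]$ for every $\beta$. Let the link be the Legendre polynomial $P_s$ of degree $s\ge1$, and let $Z$ be absent or independent of $X$.

**Theorem 5.** *In this model, assume (C1)–(C5) and $k\ge2$. There are exactly $2s$ roots, all nondegenerate.*

(i) *If $s=1$, then $\hat\beta$ converges in distribution to the law with mass $1/2$ on the true direction and mass $1/2$ on the direction orthogonal to it.*

(ii) *Suppose that $d_2=0$, that the visits are independent, and that $e$ is independent of the covariates and has a fixed covariance matrix. Let $k=2$ and $\Lambda_1=I$, and let $\Lambda_2$ have zero diagonal. Then $\pi_0\to0$ as $s\to\infty$.*

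Part (i) is a linear regression whose index has a constant density. It admits cubic splines, $N\asymp n^{1/9}$ and the exchangeable basis, as in Ma et al. (2014). Their Theorem 1 therefore cannot hold for the global minimizer that defines their estimator.

## 6 Discussion

In refreshment designs, adding basis matrices does nothing for global identification, and the shape of the parameter space forces false roots. The algorithm of Ma et al. (2014) starts from a pilot single-index fit. Our results show that such a start is essential, and that a smaller QIF value is not a valid reason to prefer one local solution to another. Theorem 4 provides a criterion that can be used for that comparison.

Two cases are left open. The first is general serial dependence with $k\ge2$, where the blocks of $E\omega_\theta$ need not be proportional and may remove the false roots. Even there, inconsistency persists along any sequence of laws mutually contiguous with one for which Theorem 2 establishes it. The second is the nongeneric case in which every false root is irregular. Theorem 1(i) still applies to it, but Theorem 2 does not.

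## Appendix

We cover $\Theta$ by finitely many compact coordinate patches. A dot, or $\partial_\theta$, denotes the total derivative with respect to one coordinate of $\theta$. Positive constants $c$ and $C$ may change from line to line. We write $A_n\prec a_n$ if $P(\sup A_n>n^\epsilon a_n)\to0$ for every $\epsilon>0$. The supremum is over $\theta$ and any other free index.

### A.1 Five Conditions

**(C1)** The covariates follow a refreshment design.

**(C2)** The vector $W$ has density $f(x,z)(1-|x|^2)^{\nu-(d_1-1)/2}$ on $\{|x|<1\}$ with respect to $dx\,\Pi(dz)$, where $\nu\ge0$ and $\nu>(d_1-3)/2$. The probability measure $\Pi$ has compact support and is not concentrated on a hyperplane. The factor $f$ is positive and $C^\infty$ on the product of the closed unit ball and a closed ball containing that support. The link $g\in C^\infty[-1,1]$ is nonconstant.

**(C3)** Given $W_1,\dots,W_m$, the vector $e$ has mean zero and covariance matrix at least $cI$. For each $s$, its conditional $s$th absolute moment is bounded.

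**(C4)** The matrices $\Lambda_1,\dots,\Lambda_k$ are symmetric and linearly independent, and $\Lambda_1$ is positive definite.

**(C5)** The knots are equally spaced, $p\ge3$, $2p>1+\nu$, and $N\asymp n^\tau$ with

$$\frac1{4p-2}<\tau<\min\Big(\frac14,\frac1{2+\nu}\Big).$$

Condition (C2) includes the uniform law on the ball, and it allows discrete $Z$. When $\nu\le2$, Condition (C5) includes all powers $n^\tau$ permitted by Ma et al. (2014).

### A.2 Five Lemmas and a Uniform Expansion

**Lemma A.1.** *Under (C2), the density of $U$ lies between $c(1-u^2)^\nu$ and $C(1-u^2)^\nu$, uniformly in $\beta$. The map $(\theta,u)\mapsto g_\theta(u)$ is $C^\infty$, including at $u=\pm1$, and its derivatives depend continuously on $f$. For bounded $h$,*

$$E\{\delta_\theta h(U)\}=0,\qquad ED_\theta=0,\qquad\nabla R(\theta)=-2E(\delta_\theta D_\theta). \tag{A.1}$$

*Proof.* Write $x=u\beta+sy$, with $s=(1-u^2)^{1/2}$, $y\perp\beta$ and $|y|\le1$. The density of $(u,y,z)$ is

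$$(1-u^2)^\nu(1-|y|^2)^{\nu-(d_1-1)/2}f(u\beta+sy,z).$$

This gives the first claim.

Extend $f$ and $g$ smoothly. Then $g_\theta(u)$ is a ratio of two integrals over $(y,z)$, each smooth in $(\theta,u,s)$ and even in $s$. The denominator is positive when $s^2=1-u^2$. A smooth even function $F(s)$ is a smooth function of $s^2$, because $dF/d(s^2)=\frac12\int_0^1F''(ts)\,dt$ is again smooth and even. This proves the smoothness and the continuity in $f$.

The first identity in (A.1) follows from the definition of $g_\theta$. The other two follow by differentiating $E\mu_\theta=EY_j$ and $R=E\delta_\theta^2$. □

**Lemma A.2.** *Assume (C2). In (a) and (b), let $g_\theta$ be nonconstant and put $\mathcal E=\{g_\theta'(U)\ne0\}$.*

(a) *For $v\ne0$, $P(\mathcal E\cap\{v^TD_\theta\ne0\})>0$.*

(b) *If $\theta'$ has a different direction from $\theta$, then $\mu_\theta\ne\mu_{\theta'}$ almost surely on $\mathcal E$.*

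(c) *A nondegenerate critical point of $R$ has nonsingular $ED_\theta D_\theta^T$.*

*Proof.* (a) Let $w\perp\beta$ and $v_2$ be the velocities of $\beta$ and $\alpha$ along $v$. For some smooth $h$,

$$v^TD_\theta=g_\theta'(U)\,w^TX+h(U)+v_2^TZ.$$

If $w\ne0$, the $x$-derivative of this function along $w$ is nonzero on $\mathcal E$. Its zero set in $\mathcal E$ is therefore null. If $w=0$, then $v_2\neq0$ and $\operatorname{var}(v_2^TZ\mid X)>0$.

(b) The $x$-gradient of $\mu_\theta-\mu_{\theta'}$ is nonzero on $\mathcal E$.

(c) Suppose that $v^TD_\theta=0$ almost surely for some $v\ne0$. By (a), $g_\theta$ is a constant $c_0$. Write $h_\theta=g_\theta(\beta^TX)$. Since $\partial_vh_\theta+v_2^TZ=0$, we have $v_2=0$ and $\partial_vh_\theta=0$.

Differentiate the identity $E\{\delta_{\theta'}(h_{\theta'}-c_0)\}=0$ at $\theta'=\theta$, along $v$ and any $v'$. This gives

$$E(\delta_\theta\,\partial_v\partial_{v'}h_\theta)=E(\partial_v\mu_\theta\,\partial_{v'}h_\theta)+E(\partial_{v'}\mu_\theta\,\partial_vh_\theta)=0.$$

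Hence $\partial_v\partial_{v'}R=2E(\partial_v\mu_\theta\,\partial_{v'}\mu_\theta)-2E(\delta_\theta\,\partial_v\partial_{v'}h_\theta)=0$ for all $v'$, so the Hessian is singular. □

The function $R$ is quadratic in $\alpha$, with Hessian $2E\operatorname{var}(Z\mid U)\ge cI$. Thus $\alpha(\beta)$ is smooth, and every critical point has $\alpha=\alpha(\beta)$. By (b), $R$ vanishes only at $\theta^0$. By (a), $\nabla^2R(\theta^0)=2ED_{\theta^0}D_{\theta^0}^T$ is positive definite.

**Lemma A.3.** *Assume (C1)–(C4). At a regular root, $\Xi_\theta$ is nonsingular. If $\theta\ne\theta'$ are regular roots and $\theta$ is not flat, then the joint covariance matrix of $(\omega_\theta,\omega_{\theta'})$ is nonsingular.*

*Proof.* The matrix $\{\operatorname{tr}(\Lambda_r\Lambda_{r'}T)\}$ is positive definite, by (C4) and $T>0$. Hence (2.2) gives, for bounded functions $h_r$ of $W$,

$$E\Big|\sum_r\Lambda_r\mathbf h_r\Big|^2\ge c\sum_r\operatorname{var}(h_r). \tag{A.2}$$

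For $a=(a_1,\dots,a_k)$, put $h_r=a_r^TD_\theta$ and $S=\sum_r\Lambda_r\mathbf h_r$. Then $a^T\omega_\theta=-S^T(e+\boldsymbol\delta_\theta)$. The first claim follows from (C3), (A.2) and $ED_\theta=0$.

Now suppose that $a^T\omega_\theta=a'^T\omega_{\theta'}$ almost surely, and define $h_r'$ and $S'$ from $a'$ and $\theta'$. Taking the conditional variance of the difference shows that $S=S'$. By (A.2), $h_r=h_r'$.

Put $d=\delta_\theta-\delta_{\theta'}$, so that $S^T\mathbf d=0$. We have $Ed=0$. Since both points are roots, they are critical points of $R$ by (2.2) and (A.1), and so $E(h_rd)=0$. Put $F_{jj'}=\sum_r(\Lambda_r)_{jj'}h_r$. Then

$$\sum_jF_{jj}(W_j)d(W_j)+\sum_{j<j'}\{F_{jj'}(W_j)d(W_{j'})+F_{jj'}(W_{j'})d(W_j)\}=0.$$

Because $\sigma$ is one-to-one with positive probability, this identity also holds almost surely for independent $W_j$. In that case the summands are mutually orthogonal, with second moments $E(F_{jj}^2d^2)$ and $2EF_{jj'}^2\,Ed^2$. All of these must vanish.

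Each $F_{jj'}$ equals $v^TD_\theta$ with $v=\sum_r(\Lambda_r)_{jj'}a_r$. Lemma A.2(a),(b) therefore gives $v=0$ for all $j,j'$. By (C4), $a=0$, and then $a'=0$. □

We turn to the splines. Put $\zeta=N^{(1+\nu)/2}$ and $\rho=(N/n)^{1/2}+N^{-p}$. Condition (C5) gives, for some $\epsilon_0>0$,

$$\zeta\rho+N\rho+n^{1/2}N\rho^2=O(n^{-\epsilon_0}). \tag{A.3}$$

By (2.3), we may choose $B$ orthonormal for the weight $(1-u^2)^\nu$, with a constant first element. Each knot interval has weight at least $c\zeta^{-2}$. After rescaling such an interval to $[0,1]$, the weight is uniformly comparable to a multiple of $1$, $t^\nu$ or $(1-t)^\nu$. Equivalence of norms on polynomials of degree below $p$ therefore gives, for $i=0,1,2$,

$$\sup_u|B^{(i)}(u)|\le CN^i\zeta,\qquad \|EB^{(i)}(U)B^{(i)}(U)^T\|\le CN^{2i}. \tag{A.4}$$

There is a bounded linear operator $\mathcal I$ into the spline space with $\|(\mathcal Ih-h)^{(i)}\|_\infty\le CN^{i-p}\|h^{(p)}\|_\infty$ for $i=0,1$ (Schumaker, 2007, Chapter 6). Put $b=(\mathcal Ig_\theta-g_\theta)(U)$. By Lemma A.1, $|b|\le CN^{-p}$ and $|\dot b|\le CN^{1-p}$.

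Let $\xi=Y-\boldsymbol\mu_\theta$. Form $H$ from $(\Lambda_1\mathbf B,\dots,\Lambda_k\mathbf B)$ as follows. Among the $k$ constant columns, keep a maximal linearly independent subset that includes the first, and keep all other columns. This does not change the QIF in Step 1.

**Lemma A.4.** *Assume (C1)–(C5). With probability tending to one, for all $\theta$, the eigenvalues of $\mathbb P_nH^TH$ and $\mathbb P_nH^T\xi\xi^TH$ lie in $[c,C]$, and $\|\mathbb P_n\dot H^T\dot H\|\le CN^2$. For every fixed matrix $\Lambda$,*

$$|\mathbb P_n\mathbf B^T\Lambda\xi|\prec\rho,\qquad|\partial_\theta\mathbb P_n\mathbf B^T\Lambda\xi|\prec N\rho,\qquad|\partial_\theta\mathbb P_n\mathbf b^T\Lambda\xi|\prec N^{1-p}n^{-1/2}. \tag{A.5}$$

*Proof.* Let $F_\theta$ be a Euclidean-valued function of one subject's data. Suppose that $E|F_\theta|^2\le v$ with $v\ge n^{-C}$, that $|F_\theta|\le C(nv)^{1/2}(1+|e|)^2$, and that $F_\theta$ is Lipschitz in $\theta$ with constant $n^C(1+|e|)^2$.

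Rosenthal's inequality in Hilbert space (Pinelis, 1994) states that $\|\sum_i x_i\|_s\le C_s\{(nE|x_1|^2)^{1/2}+n^{1/s}\|x_1\|_s\}$ for centered i.i.d. $x_i$ and $s\ge2$. Thus $\|(\mathbb P_n-E)F_\theta\|_s\le C_sn^{1/s}(v/n)^{1/2}$. Taking $s$ large and a union bound over a net of polynomial size gives

$$|(\mathbb P_n-E)F_\theta|\prec(v/n)^{1/2}. \tag{A.6}$$

For the functions used below, the envelope and Lipschitz conditions follow from (A.4) and Lemma A.1.

By (A.2) and Lemma A.1, $E|Ha|^2$ dominates a constant times the squared norm of the coefficients of the nonconstant columns. The retained constant columns are linearly independent, so the triangle inequality gives $E|Ha|^2\asymp|a|^2$. By (C3), also $E(a^TH^T\xi)^2\asymp|a|^2$. By (A.4), $\|E\dot H^T\dot H\|\le CN^2$.

Apply (A.6), in the Frobenius norm with $v=C\zeta^2N$, to $H^TH$, $H^T\xi\xi^TH$ and $N^{-2}\dot H^T\dot H$. The errors are $\prec\zeta\rho$, which proves the first assertions.

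By (2.2) and (A.1), $\mathbf B^T\Lambda\xi$ and $\mathbf b^T\Lambda\xi$ have mean zero for *every* $\theta$. Their $\theta$-derivatives therefore have mean zero too. Now (A.5) follows from (A.6) with $v=CN$, $CN^3$ and $CN^{2-2p}$, respectively. □

**Lemma A.5.** *Assume (C1)–(C5). With probability tending to one, Step 1 has a unique solution for every $\theta$. The fitted spline is $\mathcal Ig_\theta+B^T\hat\eta$, where $\hat\eta$ is $C^1$ in $\theta$, $|\hat\eta|\prec\rho$ and $|\partial_\theta\hat\eta|\prec N\rho$.*

*Proof.* The spline $\mathcal Ig_\theta+B^T\eta$ has residual $\xi_\eta=\xi-\mathbf b-\mathbf B\eta$. The criterion divided by $n$ is $F=\Phi^T\Psi^+\Phi$, where

$$\Phi=\mathbb P_nH^T\xi_\eta=\Phi_0-K\eta,\qquad K=\mathbb P_nH^T\mathbf B,\qquad\Psi=\mathbb P_nH^T\xi_\eta\xi_\eta^TH.$$

Lemma A.4 and the Cauchy–Schwarz inequality give $|\Phi_0|\prec\rho$, $|\dot\Phi_0|\prec N\rho$, $\|K\|\le C$ and $\|\dot K\|\le CN$. The first block of $K$ is $\mathbb P_n\mathbf B^T\Lambda_1\mathbf B\ge cI$. Fix $0<\epsilon<\epsilon_0/2$ and put $\bar\rho=n^\epsilon\rho$.

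*Localization.* Let $|\eta|=t\ge\bar\rho$, and take $a=(\eta^T/t,0)^T$. Then $|a^T\Phi|\ge ct$. By (A.4) and Lemma A.4, $a^T\Psi a\le C(1+\zeta^2t^2)$. Hence (2.3) gives

$$F\ge\frac{ct^2}{1+\zeta^2t^2}\ge c\bar\rho^2 .$$

On the ball $|\eta|\le\bar\rho$ we have $|\xi_\eta-\xi|\le C\zeta\bar\rho\to0$, so the eigenvalues of $\Psi$ lie in $[c,C]$. In particular, $F\prec\rho^2$ at $\eta=0$. The global minimum is therefore attained, and only in the interior of this ball.

*Derivatives on the ball.* Let $\partial$ denote an $\eta$-derivative along a unit vector. By (C3) and (A.4), uniformly over subjects,

$$|\xi_\eta|\prec1,\qquad|\partial\xi_\eta|\le C\zeta,\qquad|\dot\xi_\eta|\le CN,\qquad|\partial\dot\xi_\eta|\le CN\zeta.$$

Bound the residual factors by these maxima, and the factors $H$ and $\dot H$ by Lemma A.4. This yields

$$\|\partial\Psi\|\prec\zeta,\qquad\|\partial^2\Psi\|\prec\zeta^2,\qquad\|\dot\Psi\|\prec N,\qquad\|\partial\dot\Psi\|\prec N\zeta.$$

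The same bounds hold for the derivatives of $\Psi^{-1}$. Moreover,

$$|\Phi|\le C\bar\rho,\quad c\le|\partial\Phi|\le C,\quad\partial^2\Phi=0,\quad|\dot\Phi|\le CN\bar\rho,\quad|\partial\dot\Phi|\le CN.$$

The product rule gives

$$|\partial^2F-2\,\partial\Phi^T\Psi^{-1}\partial\Phi|\prec\zeta\bar\rho,\qquad|\partial\dot F|\prec N\bar\rho+N\zeta\bar\rho^2\prec N\bar\rho.$$

Thus $F$ is uniformly strongly convex on the ball, and its minimizer is unique. The splines are $C^1$, so the implicit function theorem applies to $\nabla_\eta F=0$. It gives $|\partial_\theta\hat\eta|\prec N\bar\rho$. Since $\epsilon$ can be arbitrarily small, the lemma follows. □

**Proposition A.1.** *Under (C1)–(C5), for every fixed symmetric $\Lambda$ and uniformly in $\theta\in\Theta$,*

$$\mathbb P_n\hat{\mathbf D}_\theta^T\Lambda(\tilde{\boldsymbol\mu}_\theta-Y)=\mathbb P_n\mathbf D_\theta^T\Lambda(\boldsymbol\mu_\theta-Y)+o_p(n^{-1/2}),\qquad\mathbb P_n\hat\omega_\theta\hat\omega_\theta^T=\Xi_\theta+o_p(1).$$

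*Proof.* Put $\Delta=\tilde{\boldsymbol\mu}_\theta-\boldsymbol\mu_\theta=\mathbf B\hat\eta+\mathbf b$. Lemmas A.4 and A.5 give

$$\mathbb P_n|\Delta|^2\prec\rho^2,\qquad\mathbb P_n|\dot\Delta|^2\prec N^2\rho^2,\qquad|\Delta|\prec\zeta\rho.$$

Each coordinate of the difference of the two averages equals

$$\tfrac12\partial_\theta\mathbb P_n\{(\xi-\Delta)^T\Lambda(\xi-\Delta)-\xi^T\Lambda\xi\}=\mathbb P_n\dot\Delta^T\Lambda\Delta-\partial_\theta(\hat\eta^T\mathbb P_n\mathbf B^T\Lambda\xi)-\partial_\theta\mathbb P_n\mathbf b^T\Lambda\xi.$$

By (A.5), this is $\prec N\rho^2+N^{1-p}n^{-1/2}$, which is $o_p(n^{-1/2})$ by (A.3).

The same bounds give $\mathbb P_n|\hat\omega_\theta-\omega_\theta|^2\prec N^2\rho^2$. The second assertion follows from this and the uniform law of large numbers for $\omega_\theta\omega_\theta^T$. □

### A.3 Proof of Theorem 1

(i) By (C3), (2.2) and (A.1), the $r$th block of $E\omega_\theta$ is

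$$-E\mathbf D_\theta^T\Lambda_r\boldsymbol\delta_\theta=\tfrac12\operatorname{tr}(\Lambda_rT)\nabla R(\theta).$$

Also $\operatorname{tr}(\Lambda_1T)>0$. The roots are thus the points $(\beta,\alpha(\beta))$ for which $\beta$ is critical for $\bar R(\beta)=R(\beta,\alpha(\beta))$. The Lusternik–Schnirelmann theorem states that a $C^2$ function on $\mathbb{RP}^{d-1}$ has at least $d$ critical points (Cornea et al., 2003, Chapter 1). Apply it to $\bar R$.

(ii) Openness follows from Lemma A.1, compactness and the implicit function theorem.

For density, perturb $f$ to $f_t=f(1+t^T\varphi)$, where $\varphi$ is a finite vector of polynomials in $W$ with mean zero. Let $\Upsilon_t(\theta)$ be a smooth system of equations. Suppose that, at each zero of $\Upsilon_0$ in a compact set, $\partial_t\Upsilon_t|_{t=0}=E(\chi_\theta\varphi^T)$. Suppose also that the components of $\chi_\theta$ are centered, linearly independent in $L^2$, and continuous in $\theta$.

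Polynomials are dense in $L^2$. By compactness, one choice of $\varphi$ therefore makes this derivative surjective at all those zeros. The transversality theorem (Guillemin and Pollack, 1974, Chapter 2) then shows that, for almost every small $t$, the $\theta$-derivative of $\Upsilon_t$ is surjective at each of its zeros in the compact set. We use this twice.

First, on the product of the sphere and $\mathcal A$, take

$$\Upsilon_t(\theta)=\{\operatorname{cov}_t(\mu_{\theta^0}-\alpha^TZ,\;U^i)\}_{i=1}^{q+1}.$$

The $i$th component of $\chi_\theta$ is the product of the two centered variables. These products are linearly independent, because $\mu_{\theta^0}-\alpha^TZ$ is nonconstant and a nonzero polynomial in $U$ is almost surely nonzero. There are $q+1$ equations and $q$ unknowns, so for almost every small $t$ there are no zeros. A constant $g_\theta$ would produce a zero. We may therefore assume that no $g_\theta$, $\theta\in\Theta$, is constant. This property survives further small perturbations.

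Second, take $\Upsilon_t=\nabla R_t$ outside a small open neighborhood of $\theta^0$. By (A.1), $\partial_tR_t|_{t=0}=E(\varphi\delta_\theta^2)$, so that $\chi_\theta=-2\delta_\theta D_\theta$. Its components are linearly independent at every false root, by Lemma A.2(a),(b). Hence, for almost every small $t$, all roots outside the neighborhood are nondegenerate. Inside it, $R_t$ remains strongly convex, and $\theta^0$ remains the only root. □

### A.4 Proof of Theorem 2

Put $\Omega_n(\theta)=\mathbb P_n\hat\omega_\theta$ and $\mathbb G_n=\sqrt n(\mathbb P_n-E)$. The class $\{\omega_\theta\}$ is Lipschitz in $\theta$ with a square-integrable constant, and hence is Donsker (van der Vaart, 1998, Example 19.7). By Proposition A.1, uniformly in $\theta$,

$$\sqrt n\{\Omega_n(\theta)-E\omega_\theta\}=\mathbb G_n\omega_\theta+o_p(1).$$

Proposition A.1 and (2.3) also give $Q_n^*\ge cn|\Omega_n|^2$ with probability tending to one. Consequently, $Q_n^*\ge cn$ on any compact set without roots. At a regular root, Lemma A.3 gives

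$$Q_n^*(\theta)=|\Xi_\theta^{-1/2}\mathbb G_n\omega_\theta|^2+o_p(1)\to\chi^2_{kq}. \tag{A.7}$$

Let $\theta^l$ be a nondegenerate root. The matrix $\Gamma_l=\frac12\mathbf t\otimes\nabla^2R(\theta^l)$ has rank $q$. On a small neighborhood $\mathcal N_l$ we therefore have

$$Q_n^*(\theta)^{1/2}\ge c\sqrt n\,|\theta-\theta^l|-O_p(1). \tag{A.8}$$

By asymptotic equicontinuity, uniformly for bounded $v$,

$$Q_n^*(\theta^l+v/\sqrt n)=\big|\Xi_{\theta^l}^{-1/2}(\mathbb G_n\omega_{\theta^l}+\Gamma_lv)\big|^2+o_p(1). \tag{A.9}$$

Let the columns of $O_l$ be an orthonormal basis of the orthogonal complement of the range of $\Xi_{\theta^l}^{-1/2}\Gamma_l$. Put $\psi_l=O_l^T\Xi_{\theta^l}^{-1/2}\omega_{\theta^l}$. This vector has mean zero and covariance $I_{(k-1)q}$. From (A.8) and (A.9),

$$\inf_{\mathcal N_l}Q_n^*=|\mathbb G_n\psi_l|^2+o_p(1).$$

Let $(G_l)$ be centered Gaussian vectors with $EG_lG_{l'}^T=E\psi_l\psi_{l'}^T$. Nondegenerate roots are isolated, so under the assumption of (ii) they are finite in number. The central limit theorem now proves (ii).

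To finish (i), let $\theta^*$ be a regular false root. The pair $(\inf_{\mathcal N_0}Q_n^*,\,Q_n^*(\theta^*))$ converges to $(|G_0|^2,|G_*|^2)$ for a Gaussian vector $(G_0,G_*)$. This vector is nonsingular by Lemma A.3. Hence $P(|G_*|<|G_0|)>0$, and $\liminf_nP(\hat\theta\notin\mathcal N_0)>0$.

For (iii), fix $l'\ne l$. By the singular value decomposition, we may rotate $G_l$ and $G_{l'}$ separately so that their cross-covariance is diagonal. The rotated pair is exchangeable, and so $(J_l,J_{l'})$ is exchangeable. By Lemma A.3, the pair $(G_l,G_{l'})$ has a density, so ties have probability zero. This gives the two probabilities $1/2$. It also gives the convergence of $P(\hat\theta\in\mathcal N_l)$ to $\pi_l\le1/2$.

Finally, write $G_{l'}=C_{l'}G_l+G_{l'}^\circ$, where $\|C_{l'}\|\le1$. The vectors $G_{l'}^\circ$ are jointly independent of $G_l$, and each is almost surely nonzero. For small $\epsilon$, the event $\{\min_{l'\neq l}|G^\circ_{l'}|>3\epsilon,\ |G_l|<\epsilon\}$ has positive probability. On this event $J_l$ is strictly the smallest, so $\pi_l>0$. □

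### A.5 Proof of Theorem 3

(i) Choose a neighborhood of $\theta^0$ on which its nonzero coordinates stay bounded away from zero. For large $n$, on this neighborhood,

$$\mathcal L\ge\tfrac12(a+1)n\lambda^2\|\theta^0\|_0 .$$

By (A.7), which also holds for $k=1$,

$$\mathcal L(\theta^*)=\tfrac12(a+1)n\lambda^2\|\theta^*\|_0+O_p(1).$$

The claim follows because $n\lambda^2\to\infty$. If the restriction $\beta_1>0$ is imposed and $\beta_1^*=0$, increase this unpenalized coordinate slightly and renormalize. This leaves the penalty unchanged, and $Q_n^*$ is continuous near $\theta^*$ with probability tending to one.

(ii) The function $\bar R$ is invariant under $\beta_l\mapsto-\beta_l$ and under $\beta\mapsto-\beta$. Near the $l$th unit vector it is therefore an even function of the other $d_1-1$ coordinates, so $\theta^*$ is a root. By (2.4), $g_{\theta^*}(1)=g(0)\ne Eg_{\theta^*}(U)$. Thus $\theta^*$ is not flat, and hence is regular. It has one nonzero penalized index coordinate, whereas $\theta^0$ has at least two. □

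### A.6 Proof of Theorem 4

Proposition A.1 with $\Lambda=I$, together with (2.2), gives $\nabla\hat R_n=\nabla R+O_p(n^{-1/2})$ uniformly. Put $t=\sqrt n\operatorname{dist}(\theta,\theta^0)$, and note that $R\asymp t^2/n$ on $\Theta$. Integrating along a shortest path from $\theta^0$ gives

$$\kappa_n\{\hat R_n(\theta)-\hat R_n(\theta^0)\}=(\kappa_n/n)\{nR(\theta)+O_p(1)\,t\}. \tag{A.10}$$

With probability tending to one, this is at least $c\kappa_n$ outside $\mathcal N_0$. It is at least $-o_p(1)$ everywhere, and it is $o_p(1)$ for bounded $t$.

(i) Since $Q_n^*(\theta^0)=O_p(1)$, comparison with $\theta^0$ shows that $\check\theta\in\mathcal N_0$ with probability tending to one, and that $Q_n^*(\check\theta)=O_p(1)$. By (A.8), $t=O_p(1)$ at $\check\theta$. Then (A.10) is negligible, and minimizing the quadratic in (A.9) gives both limits.

(ii) The penalty at $\theta^0$ is $O(n\lambda^2)=o(\kappa_n)$, so the minimizer again lies in $\mathcal N_0$ with probability tending to one. There the penalty on the nonnull coordinates is constant for large $n$. Comparison with $\theta^0$ shows that both $Q_n^*$ and the penalty on the null coordinates are $O_p(1)$ at the minimizer.

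By (A.8), all estimation errors are $O_p(n^{-1/2})$. The null coordinates thus lie in the linear part of the penalty, and so they are $O_p\{(n\lambda)^{-1}\}=o_p(n^{-1/2})$. Comparison with the oracle estimator shows that the other coordinates minimize the restricted quadratic in (A.9) up to $o_p(1)$. Strict convexity of that quadratic completes the proof. □

### A.7 Proof of Theorem 5

Every root has $\alpha=\alpha^0$. Let $\beta_\phi$ make the angle $\phi\in[0,\pi)$ with $\beta^0$, and put $y(\phi)=P_s(\cos\phi)$ and $h_\phi=P_s(\beta_\phi^TX)$. The addition theorem for Legendre polynomials gives

$$E(h_0\mid\beta_\phi^TX)=y(\phi)h_\phi,\qquad Eh_\phi h_{\phi'}=\frac{y(\phi-\phi')}{2s+1},\qquad\bar R(\phi)=\frac{1-y(\phi)^2}{2s+1}.$$

The critical points are $\phi=0$, the $s$ simple zeros of $y$, and the $s-1$ zeros of $y'$ in $(0,\pi)$. At the last of these, Legendre's equation gives $y''=-s(s+1)y\ne0$. Hence all $2s$ roots are nondegenerate. For $s=1$ they are $\phi=0$ and $\phi=\pi/2$, and (i) follows from Theorem 2.

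In (ii), $\mathbf t=(m,0)^T$, so $\psi_l$ is the standardized second component of $\omega_{\theta^l}$. At a zero $\phi$ of $y$, we have $\mu_\theta=0$ and $D_\theta=y'(\phi)h_\phi$. The second component is then proportional to $\mathbf h_\phi^T\Lambda_2Y$.

Let $\Sigma$ be the covariance of $e$. For two such zeros, use $Eh_\phi h_0=0$, the independence of the visits and the zero diagonal of $\Lambda_2$ to obtain

$$E\{(\mathbf h_\phi^T\Lambda_2Y)(\mathbf h_{\phi'}^T\Lambda_2Y)\}=\{\operatorname{tr}(\Lambda_2\Sigma\Lambda_2)+\operatorname{tr}(\Lambda_2^2)Eh_0^2\}\,Eh_\phi h_{\phi'}.$$

The corresponding Gaussian limits therefore have correlation $\pm y(\phi-\phi')$.

As $s\to\infty$, the zeros of $y$ become dense in $(0,\pi)$, and $y\to0$ uniformly on compact subsets of $(0,\pi)$ (Szegő, 1975, Chapters 6 and 7). For any fixed $M$, choose $M$ zeros that converge to distinct points of $(0,\pi/2)$. Their statistics $J_l$ converge to independent $\chi^2_1$ variables. Hence, for every $\epsilon>0$,

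$$\limsup_{s\to\infty}\pi_0\le P(\chi_1^2\le\epsilon)+P(\chi_1^2>\epsilon)^M.$$

Letting $M\to\infty$ and then $\epsilon\to0$ completes the proof. □
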